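\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PB}{\mathrm{PB}}

\title{Belief polarization with sequential information processing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Two Bayesian decision-makers with different priors must guess a binary state. They share a signal with $n$ symmetric, conditionally independent components, which they read in a fixed order, paying for each one after the first. For two binary components, \citet{vaccari} gives conditions for their beliefs to polarize and bounds the probability of this event by $1/2$. This paper gives necessary and sufficient conditions for every $n$, including a case missed when $n=2$. It then shows that the largest probability that beliefs polarize, with the log-odds of each moving by at least $d>0$, is exactly $\sinh((2^{n-1}-1)d)/\sinh(2^{n-1}d)$. The only signal that attains it has components of strength $d,2d,4d,\dots$. If moves of any size count, the least upper bound is $1-2^{1-n}$. Hence, with three or more components, polarization can be more likely than not.
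\end{abstract}

{\footnotesize\tableofcontents}

\section{Introduction}

Two people who are handed the same report need not put it down at the same page. Each reads for as long as the rest could plausibly change her decision, and this depends on what she believed at the outset. If the balance of the evidence shifts between the page where one stops and the page where the other does, they revise their opinions in opposite directions, although neither has made a mistake. This paper asks when that can happen, and how much polarization it can explain.

The starting point is \citet{vaccari}. In his model a signal about a binary state has two symmetric binary components, one free and one costly. His main result states conditions under which two decision-makers polarize (his Proposition~3) and bounds the probability that they do by one half (his Proposition~4). He also suggests that further components would bring no new insight. Here the signal has any finite number $n$ of symmetric, conditionally independent components, not necessarily binary, which are read in a fixed order. Both the conditions and the bound turn out to depend on $n$.

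The first part of the paper describes the reading rules that are optimal for some schedule of processing costs. The second part uses this description to give necessary and sufficient conditions for a given pair of priors to polarize (Proposition~\ref{prop:iff}). Beyond two components, the costly information no longer has to be more precise than the free information. With two components, the result corrects the earlier characterization, which omits polarization between beliefs that cross.

The central result is the exact trade-off between the probability of polarization, its size, and the number of components (Proposition~\ref{prop:frontier}). Over all signals in the model, priors, and costs, the largest probability that beliefs polarize with both log-odds moving by at least $d>0$ is
\begin{equation}\label{eq:Phi}
\Phi_n(d):=\frac{\sinh\big((2^{n-1}-1)d\big)}{\sinh\big(2^{n-1}d\big)} .
\end{equation}
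Exactly one signal attains it. The earlier bound of one half is the limit of $\Phi_2(d)$ as $d\to0$; for general $n$ the limit is $1-2^{1-n}$. Two further results give the best possible bounds when the priors are held fixed and beliefs must move outward (Proposition~\ref{prop:priors}), and when the components are binary with a given common precision (Proposition~\ref{prop:equal}).

With two states, Bayesians who observe the same data and agree on its likelihood update in the same direction \citep[see][]{baliga}. The literature offers several ways around this fact. The uncertainty has more than one dimension in \citet{andreoni} and \citet{danenberg}. Agents select different sources of information in \citet{suen}, \citet{nimark}, \citet{che}, and \citet{novak}. Memory is bounded in \citet{wilson} and in \citet{liu}, who show that the probability of disagreement stays away from zero along asymptotically optimal protocols. In this paper, as in \citet{vaccari}, there are two states, one source, and perfect memory.

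Several tools are borrowed. The threshold form of optimal sampling goes back to \citet{wald} and \citet{abg}. The idea of rationalizing a given boundary by time-dependent costs appears, for diffusions, in \citet{fss} and \citet{kruse}; Proposition~\ref{prop:thresholds} is an elementary finite counterpart. It is also classical that optional stopping produces a likelihood ratio of $e^d$ against the true state with probability at most $e^{-d}$ \citep{ville,kadane}. Formula~\eqref{eq:Phi} lies strictly below that bound and converges to it as $n$ grows. Its proof uses the verification method of \citet{dubins}, and the extremal signal is a relative of their bold play and of the gambler's doubling system.

\subsection{An introductory example}\label{sec:example}

Two decision-makers earn $1$ for correctly guessing whether the state is $A$ or $B$. \emph{High} assigns probability $9/10$ to $A$, and \emph{Low} assigns it $1/10$. The signal has three components, each reading $\alpha$ (for $A$) or $\beta$ (for $B$). They are correct with probabilities $3/5$, $9/13$, and $81/97$, so their likelihood ratios are $3/2$, $(3/2)^2$, and $(3/2)^4$. The first is free, and each of the others costs $1/50$.

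Consider High. After any of the histories $\alpha$, $\beta\alpha$, and $\beta\beta\alpha$, her belief is $27/29$. Nothing left unread could change her guess, so she stops. After $\beta\beta$ her belief is $8/11$, and the last component is worth $81/97-8/11\approx0.108$ to her. After $\beta$ her belief is $6/7$, she expects another $\beta$ with probability $33/91$, and reading on is worth about $\frac{33}{91}(0.108-0.02)\approx0.032$. Both amounts exceed the cost. Thus High reads until she meets an $\alpha$. Likewise, Low reads until she meets a $\beta$, at which point her belief is $2/29$.

Unless all three components agree, High becomes surer of $A$ and Low becomes surer of $B$. In either state this has probability
\[
1-\frac{3\cdot9\cdot81+2\cdot4\cdot16}{5\cdot13\cdot97}=\frac{798}{1261}\approx0.63 .
\]
This number is $\Phi_3(\log\frac32)$.

\section{The model}

\subsection{Set-up}

The state is $\omega\in\{A,B\}$. A decision-maker (DM) guesses it, earning $1$ if she is right and $0$ otherwise. Her prior on $A$ is $p\in(0,1)$, with log-odds $x$. That is, $p=\psi(x)$, where $\psi(y):=e^y/(1+e^y)$.

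The signal $\sigma=(\sigma_1,\dots,\sigma_n)$ has $n\ge2$ components, which are independent given the state. Component $t$ shows a \emph{direction}, $\alpha$ or $\beta$, and a \emph{strength} $L_t>0$. The distribution of $L_t$ has finite support and does not depend on the state. Given $L_t$, the direction is correct ($\alpha$ in state $A$, $\beta$ in state $B$) with probability $\psi(L_t)$. Let $\lambda_t$ be the largest value of $L_t$. The signal is \emph{binary} if $L_t=\lambda_t$ for all $t$, and then $\theta_t:=\psi(\lambda_t)$ is the precision of component $t$.

The log-likelihood ratio of component $t$ is $L_t$ if its direction is $\alpha$, and $-L_t$ otherwise. Let $S_t$ be the sum of the first $t$ of these ratios. A DM who has read $t$ components has log-odds $x+S_t$. The largest amount of evidence still unread is
\[
R_t:=\lambda_{t+1}+\dots+\lambda_n,\qquad\text{with } R_n=0\text{ and }\Lambda:=R_0 .
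\]

The DM reads the components in order. The first is free, and component $t\ge2$ costs $c_t>0$, which is subtracted from her payoff. The \emph{cost schedule} $(c_2,\dots,c_n)$ is \emph{uniform} if its entries are equal. After each component she decides whether to go on, maximizing her expected payoff and stopping when indifferent. If she reads $\tau$ components, her final belief is $p(\sigma):=\psi(x+S_\tau)$. Two DMs, $i$ and $j$, face the same realization and the same costs. Throughout, $p^i<p^j$.

Write $P_A$ and $P_B$ for the distributions of $\sigma$ in the two states, and $P:=(P_A+P_B)/2$. All three have the same support. An observer's ex-ante probability is a mixture of $P_A$ and $P_B$, so a bound that holds in both states holds for every observer. The \emph{mirror image} of a realization reverses all its directions. Mirroring exchanges $P_A$ with $P_B$ and preserves $P$.

\subsection{Discussion of the model}

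A binary signal with $n=2$ gives the model of \citet{vaccari}, with costs measured in units of the reward for a correct guess. Random strengths allow each component to be any finite symmetric experiment whose outcomes are neither uninformative nor conclusive.

Symmetry cannot be dropped from the probability bounds. Let $n=2$ and $0<\varepsilon<1/4$. Suppose that $\sigma_1=\alpha$ has probability $1-\varepsilon$ in state $A$ and $1-2\varepsilon$ in state $B$, while $\sigma_2=\beta$ has probabilities $1-3\varepsilon$ and $1-\varepsilon$. After $\sigma_1=\alpha$, a DM with prior $3/4$ stops, and one with prior $1/2$ continues if the cost is small. At $(\alpha,\beta)$ the former has raised her belief and the latter has lowered hers. This realization has probability at least $1-4\varepsilon$ in both states.

\section{Incentives for information processing}

This section describes optimal reading. The proofs for this section and the next are in the appendix.

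\subsection{Willingness to pay for additional information}

Let $v(q):=\max\{q,1-q\}$ be the payoff from guessing at belief $q$. Set $V_n:=v$ and, for $1\le t<n$,
\[
W_t(q):=\mathbb E\big[V_{t+1}(q')\big]-v(q),\qquad
V_t(q):=v(q)+\max\{W_t(q)-c_{t+1},0\},
\]
where $q'$ is the posterior obtained from $q$ by reading component $t+1$. Then $W_t(q)$ is the DM's willingness to pay for that component, including the option to read further. She continues exactly when $W_t(q)>c_{t+1}$.

\begin{proposition}\label{prop:thresholds}
For every cost schedule there are thresholds $b_1,\dots,b_n$, independent of the prior, such that $\tau=\min\{t\ge1:|x+S_t|\ge b_t\}$. They satisfy
\begin{equation}\label{eq:admissible}
b_n=0,\qquad 0\le b_t<b_{t+1}+\lambda_{t+1}\quad(1\le t<n).
\end{equation}
For $t<n$, $b_t=0$ if $c_{t+1}\ge W_t(1/2)$, and otherwise $b_t$ is the unique positive solution of $W_t(\psi(b_t))=c_{t+1}$. Conversely, every sequence satisfying \eqref{eq:admissible} arises from some cost schedule.
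\end{proposition}

\subsection{Prior beliefs and information processing}

Call a DM \emph{undecided} at $t$ if $|x+S_t|<R_t$, so that the unread components could still make either guess strictly best. Since
\begin{equation}\label{eq:lip}
|S_t-S_u|\le R_u-R_t\qquad(u\le t),
\end{equation}
a DM who is undecided at $t$ was undecided at all earlier times.

\begin{corollary}\label{cor:small}
For $t<n$ we have $b_t<R_t$, and $b_t\to R_t$ as a uniform cost tends to zero. Hence, given the signal and the prior, under any sufficiently small uniform cost the DM reads on exactly as long as she is undecided.
\end{corollary}

\section{Analysis of belief patterns}

\subsection{Additional definitions and intermediate results}

The notion of polarization is that of \citet{vaccari}, with a measure of size added.

\begin{definition}
Polarization of beliefs ($\PB$) occurs when $S_{\tau_i}S_{\tau_j}<0$ and $|p^i(\sigma)-p^j(\sigma)|>p^j-p^i$. It is \emph{outward} if $S_{\tau_i}<0<S_{\tau_j}$, and \emph{crossing} otherwise. For $d>0$, $\PB_d$ is the event that $\PB$ occurs and $\min\{|S_{\tau_i}|,|S_{\tau_j}|\}\ge d$.
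\end{definition}

If $S_{\tau_i}<0<S_{\tau_j}$, the gap between the beliefs widens automatically. If $S_{\tau_j}<0<S_{\tau_i}$, it widens exactly when $p^i(\sigma)-p^j(\sigma)>p^j-p^i$.

However the DMs decide when to stop, $\PB_d$ requires the running evidence to favor each state by $d$ at some point. That is, $\PB_d$ is contained in
\[
E_d:=\Big\{\max_{t\le n}S_t\ge d\ \text{ and }\ \min_{t\le n}S_t\le-d\Big\}.
\]
The main technical step is to find the signal that makes this event most likely.

\begin{lemma}\label{lem:crossing}
For every signal and every $d>0$, $P_A(E_d)=P_B(E_d)\le\Phi_n(d)$. Equality holds if and only if the signal is binary with $\lambda_t=2^{t-1}d$ for all $t$.
\end{lemma}

A weak component cannot overturn the evidence before it. A strong one is likely to agree with that evidence, since both tend to point to the truth. The best compromise makes each component just strong enough to carry the total to the opposite target. The next lemma shows that optimizing DMs can turn every such reversal into polarization.

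\begin{lemma}\label{lem:escalating}
Let the signal be binary with $\lambda_t>\lambda_1+\dots+\lambda_{t-1}$ for all $t\ge2$. Let $x^j$ and $-x^i$ lie in $(\Lambda-2\lambda_1,\Lambda)$. Under any sufficiently small uniform cost, $j$ stops at the first $\alpha$ and $i$ at the first $\beta$, each reading everything if there is none. Outward polarization then occurs unless all directions agree.
\end{lemma}

\subsection{Belief polarization}

In the following characterization, DM $k$ stops at time $s$, while DM $l$ reads on to a time $t$ at which the evidence has changed sign.

\begin{proposition}\label{prop:iff}
Fix a signal and priors $p^i<p^j$. Polarization has positive probability under some cost schedule if and only if there are a realization, a labeling $\{k,l\}=\{i,j\}$, and times $1\le s<t\le n$ such that
\begin{itemize}[noitemsep]
\item[i)] $S_sS_t<0$ and $|\psi(x^k+S_s)-\psi(x^l+S_t)|>p^j-p^i$;
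\item[ii)] $|x^l+S_s|<|x^k+S_s|$;
\item[iii)] $|x^l+S_{t-1}|<R_{t-1}$;
\item[iv)] $s=1$, or $|x^k+S_{s-1}|<\lambda_s+\min\{|x^k+S_s|,R_s\}$.
\end{itemize}
Under a given cost schedule, the same equivalence holds with ii)--iv) replaced by
\begin{itemize}[noitemsep]
\item[v)] $|x^k+S_u|<b_u$ for $1\le u<s$, $\ |x^k+S_s|\ge b_s$, and $|x^l+S_u|<b_u$ for $1\le u<t$.
\end{itemize}
\end{proposition}

Conditions i)--iv) involve neither costs nor value functions. They do involve a search over realizations, and Appendix~\ref{app:hard} shows that the question they answer is NP-hard in general. In the leading cases they have a closed form.

\begin{corollary}\label{cor:cases}
\leavevmode
\begin{itemize}[noitemsep]
\item[a)] Some pair of priors polarizes with positive probability under some cost schedule if and only if the smallest value of $L_1$ is less than $\lambda_2+\dots+\lambda_n$. A uniform cost then suffices.
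\item[b)] Let the signal be binary with $\lambda_t=\lambda$ for all $t$. A given pair polarizes with positive probability under some cost schedule if and only if $\min\{|x^i|,|x^j|\}<(n-2)\lambda$.
\item[c)] Let the signal be binary with $n=2$, so that $\psi(b_1)=\max\{1/2,\theta_2-c_2\}$. Polarization occurs at $(\alpha,\beta)$ if and only if $\theta_2>\theta_1$ and either $|x^i+\lambda_1|<b_1\le|x^j+\lambda_1|$, or
\[
|x^j+\lambda_1|<b_1\le|x^i+\lambda_1|\ \text{ and }\ \psi(x^i+\lambda_1)-\psi(x^j+\lambda_1-\lambda_2)>p^j-p^i .
\]
For $(\beta,\alpha)$, replace $(x^i,x^j)$ by $(-x^j,-x^i)$. No other realization polarizes.
\end{itemize}
\end{corollary}

Part a) generalizes the condition $\theta_2>\theta_1$ of \citet{vaccari}. The first alternative in part c) is the one he identifies. His Lemma~4 excludes the second, but it does occur. Take $\theta_1=3/5$, $\theta_2=4/5$, $c_2=1/10$, $p^i=1/5$, and $p^j=1/4$. After $\sigma_1=\beta$ neither DM would pay anything. After $\sigma_1=\alpha$ their beliefs are $3/11$ and $1/3$, and they would pay $4/55$ and $2/15$, so only $j$ continues. The pair therefore fails the conditions of his Proposition~3. Yet at $(\alpha,\beta)$, $i$ moves up to $3/11$, $j$ moves down to $1/9$, and the gap grows from $1/20$ to $16/99$.\footnote{The proof of that lemma asserts that a certain ratio $h(p^i,p^j)$ exceeds one. In this example it equals $4/23$. The bound of one half remains valid, by Corollary~\ref{cor:anysize} below.}

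The next proposition is the main result.

\begin{proposition}\label{prop:frontier}
Let $n\ge2$ and $d>0$. For every signal in the model with $n$ components, all priors, and every cost schedule,
\[
P_\omega(\PB_d)\le\Phi_n(d)=\frac{\sinh\big((2^{n-1}-1)d\big)}{\sinh\big(2^{n-1}d\big)},\qquad\omega\in\{A,B\}.
\]
Equality holds in both states if the signal is binary with $\lambda_t=2^{t-1}d$, the numbers $x^j$ and $-x^i$ lie in $\big((2^n-3)d,(2^n-1)d\big)$, and the cost is uniform and sufficiently small. No other signal attains the bound in either state.
\end{proposition}

The upper bound uses only the inclusion $\PB_d\subseteq E_d$. It therefore also covers DMs who have other payoffs, face different costs, or stop suboptimally. Since $\Phi_n(d)=\cosh d-\sinh d\,\coth(2^{n-1}d)$, the bound increases with $n$ to $e^{-d}$. Thus $\PB_d$ can be more likely than not, for some $n$, exactly when $d<\log2$.

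For fixed $d$, the priors in Proposition~\ref{prop:frontier} become extreme as $n$ grows. When moves of any size count, moderate priors do just as well.

\begin{corollary}\label{cor:anysize}
With $n$ components, $P_\omega(\PB)<1-2^{1-n}$ in both states. For every pair with $p^i=1-p^j$, binary signals and uniform costs can bring the probability of outward polarization arbitrarily close to $1-2^{1-n}$ in both states.
\end{corollary}

\subsection{Prior disagreement and equally precise components}

This section asks which features of the extremal example are needed to exceed one half. For outward polarization, evaluated by an observer who regards the states as equally likely, the DMs must initially favor different states.

\begin{proposition}\label{prop:priors}
Fix $p^i<p^j$. The supremum of the $P$-probability of outward polarization, over all $n$, signals, and cost schedules, is $1$ if $p^i<1/2<p^j$ and is $1/2$ otherwise. It is unchanged if only binary signals and uniform costs are allowed.
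\end{proposition}

By contrast, the components need not grow in precision.

\begin{proposition}\label{prop:equal}
Consider binary signals whose components all have the same precision $\theta\in(1/2,1)$, and fix either state $\omega$.
\begin{itemize}[noitemsep]
\item[i)] Given $\theta$, the supremum of $P_\omega(\PB)$ over $n$, priors, and cost schedules is $(1-\theta)/\theta$. It is unchanged if only uniform costs are allowed.
\item[ii)] Given $n$, let $M_n$ be the supremum of $P_\omega(\PB)$ over $\theta$, priors, and cost schedules. Then $M_n\le1-2^{1-n}\binom{n}{\lfloor n/2\rfloor}$, and $1-M_n\sim\sqrt{8/(\pi n)}$ as $n\to\infty$.
\end{itemize}
\end{proposition}

With identical binary components and a uniform cost, polarization can therefore be more likely than not exactly when $\theta<2/3$. Growing precision matters for speed. It lets the probability of avoiding polarization fall exponentially in $n$, rather than at rate $n^{-1/2}$.

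\section{Concluding remarks}

Frequent polarization under common evidence does not, by itself, show that people process information with a bias. With three components it can already be the most likely outcome among rational readers, and with many it can be nearly certain. The model does restrict frequency and size jointly. In an experiment with $n$ symmetric, conditionally independent components shown in a fixed order, no payoffs or processing costs can make Bayesian subjects polarize by $d$ with probability above $\Phi_n(d)$. No smaller bound is valid for all such experiments. The corresponding bound for readers who also choose the order of the components is left open.

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:thresholds}}

\begin{proof}
We show by backward induction that $V_t(\psi(y))>v(\psi(y))$ exactly when $|y|<b_t$. This holds for $t=n$ with $b_n=0$. Suppose it holds for $t+1$.

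The function $q\mapsto\mathbb E[V_{t+1}(q')]$ is the maximum, over finitely many continuation plans, of payoffs that are affine in $q$. It is therefore convex and continuous. It is symmetric about $1/2$, is at least $v$, and equals $1$ at $q=1$. Hence $W_t$ is symmetric, and on $[1/2,1]$ it is convex, continuous, nonnegative, and zero at $1$. On that interval it is thus nonincreasing, and strictly decreasing wherever it is positive.

Let $q=\psi(y)$ with $y\ge0$. Since $\mathbb E[q']=q=v(q)$, we have $W_t(q)=\mathbb E[V_{t+1}(q')-q']$. The integrand is nonnegative. By the induction hypothesis, it vanishes exactly when the log-odds of $q'$ are at least $b_{t+1}$. Their lowest possible value is $y-\lambda_{t+1}$. Therefore
\[
W_t(\psi(y))>0\iff y<b_{t+1}+\lambda_{t+1}.
\]
It follows that $W_t(\psi(y))>c_{t+1}$ exactly when $|y|<b_t$, with $b_t$ as in the statement, and that \eqref{eq:admissible} holds. This completes the induction.

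Conversely, given a sequence satisfying \eqref{eq:admissible}, define $c_{t+1}:=W_t(\psi(b_t))$ for $t=n-1,\dots,1$ in turn. Each of these costs is positive by the last display, and produces the threshold $b_t$.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:small}}

\begin{proof}
Iterating \eqref{eq:admissible} gives $b_t<R_t$. Suppose the log-odds $y$ at time $t$ satisfy $|y|<R_t$. Reading all remaining components can lead to beliefs strictly on either side of $1/2$, so it strictly raises the expectation of $v$. For a small uniform cost $c$ the gain exceeds $(n-t)c$, and then $|y|<b_t$. Thus $b_t\to R_t$. The last claim follows because there are finitely many histories.
\end{proof}

\subsection{Intermediate results}

\subsubsection{Proof of Lemma~\ref{lem:crossing}}

\begin{proof}
The event $E_d$ is invariant under mirroring, so $P_A(E_d)=P_B(E_d)=P(E_d)$. Conditional on $(L_1,\dots,L_n)$, the signal is binary and the states remain equally likely under $P$. It therefore suffices to prove both the inequality and the equality statement for binary signals.

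Put $\delta:=d/2$, $Y_t:=S_t/2$, and $a_t:=\lambda_t/2$. Under $P$, after a history with $Y_t=y$, state $A$ has probability $e^y/(2\cosh y)$. With $a=a_{t+1}$, the next value is then $y\pm a$ with probability
\[
\frac{\cosh(y\pm a)}{2\cosh y\cosh a}=\frac{1\pm\tanh y\tanh a}{2}.
\]
Write $T_aF(y)$ for the expectation of $F$ after such a step.

For $w>0$ let
\[
\varphi(w):=\frac{\cosh(w-\delta)}{\sinh w}=\cosh\delta\,\coth w-\sinh\delta ,
\]
which is positive and strictly decreasing. Throughout, $z:=y+\delta$. For integers $m\ge0$ define
\[
g_m(z):=\varphi\big(2^m\max\{z,\delta\}\big),\qquad
F_m(y):=\begin{cases}\dfrac{\sinh z}{\cosh y}\,g_m(z)&\text{if }y>-\delta,\\[2mm]0&\text{if }y\le-\delta.\end{cases}
\]
We will show that $F_m(y)$ is a lower bound on the probability of staying above $-\delta$ for $m$ more steps.

\medskip\noindent\emph{Step 1: properties of $F_m$.}
For $z>0$ we have $g_0(z)\le\varphi(z)=\cosh y/\sinh z$. So $F_0\le1$, with equality for $y\ge0$. For $y\ge0$ and $m\ge1$, the identity $\sinh2z=2\sinh z\cosh z$ gives
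\begin{equation}\label{eq:rec}
F_m(y)=\frac{\cosh(y+z)}{2\cosh y\cosh z}\cdot\frac{\sinh 2z}{\cosh(y+z)}\,\varphi(2^mz)
=\frac{1+\tanh y\tanh z}{2}\,F_{m-1}(y+z).
\end{equation}
By induction, $F_m$ is positive and nondecreasing on $[0,\infty)$, and strictly increasing there if $m\ge1$. For $y\ge0$, $F_m(y)$ is also strictly decreasing in $m$, because $\varphi$ is strictly decreasing.

\medskip\noindent\emph{Step 2: if $m\ge1$, $y>-\delta$, and $a>0$, then $T_aF_{m-1}(y)\ge F_m(y)$. The inequality is strict if $y>0$ and $a\ne z$.}

Let
\[
w_\pm:=\frac{\sinh(z\pm a)}{2\sinh z\cosh a}=\frac{1\pm\coth z\tanh a}{2}.
\]
Multiplied by $\cosh y/\sinh z$, the claim reads
\begin{equation}\label{eq:claim}
w_+\,g_{m-1}(z+a)+\max\{w_-,0\}\,g_{m-1}(z-a)\ \ge\ g_m(z).
\end{equation}
Put $\bar z:=\max\{z,\delta\}$, so that $g_m(z)=g_m(\bar z)=g_{m-1}(2\bar z)$.

Suppose first that $a\le\bar z$. Then $z\pm a\le2\bar z$, so $g_{m-1}(z\pm a)\ge g_{m-1}(2\bar z)>0$. The two weights in \eqref{eq:claim} are nonnegative and sum to at least one, which proves \eqref{eq:claim}. If $y>0$ and $a<z$, then $\delta<z+a<2z=2\bar z$, and the inequality is strict.

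Suppose next that $a>\bar z$. Then $w_-<0$, and the left side of \eqref{eq:claim} is
\[
\tfrac12(1+\coth z\tanh a)\,\varphi\big(2^{m-1}(z+a)\big).
\]
Replacing $z$ by $\bar z$ does not increase this expression and leaves the right side of \eqref{eq:claim} unchanged. We may therefore assume $z=\bar z$, that is, $y\ge0$. Then $a>z$, and Step~1 gives
\begin{align*}
T_aF_{m-1}(y)&=\frac{1+\tanh y\tanh a}{2}\,F_{m-1}(y+a)\\
&\ge\frac{1+\tanh y\tanh z}{2}\,F_{m-1}(y+z)=F_m(y),
\end{align*}
with strict inequality if $y>0$.

\medskip\noindent\emph{Step 3: the bound.}
Let $H_t(y)$ be the probability that the chain started from $y$ at time $t$ is above $-\delta$ at all times $t,\dots,n$. It is zero for $y\le-\delta$. For $y>-\delta$ we have $H_n(y)=1$ and $H_t(y)=T_{a_{t+1}}H_{t+1}(y)$. By Steps 1 and 2 and backward induction, $H_t\ge F_{n-t}$.

Let $\nu$ be the first time at which $|Y_\nu|\ge\delta$. If there is none, $E_d$ fails. Otherwise, by mirror symmetry, the probability that $E_d$ fails given the history up to $\nu$ is
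\begin{equation}\label{eq:chain}
H_\nu(|Y_\nu|)\ge F_{n-\nu}(|Y_\nu|)\ge F_{n-1}(\delta).
\end{equation}
Since $F_{n-1}(\delta)<1$, it follows that
\begin{align*}
1-P(E_d)\ge F_{n-1}(\delta)&=\frac{2\sinh\delta\,\cosh\big((2^n-1)\delta\big)}{\sinh(2^n\delta)}\\
&=\frac{\sinh(2^n\delta)-\sinh\big((2^n-2)\delta\big)}{\sinh(2^n\delta)}=1-\Phi_n(d).
\end{align*}

\medskip\noindent\emph{Step 4: equality.}
By Step~1, the second inequality in \eqref{eq:chain} is strict unless $\nu=1$ and $|Y_1|=\delta$. So equality holds if and only if $a_1=\delta$ and $H_1(\delta)=F_{n-1}(\delta)$. For $y>0$ and $t<n$, Step~2 and \eqref{eq:rec} show that $H_t(y)=F_{n-t}(y)$ if and only if
\[
a_{t+1}=y+\delta\quad\text{and}\quad H_{t+1}(2y+\delta)=F_{n-t-1}(2y+\delta).
\]
Apply this at $y=(2^t-1)\delta$ for $t=1,\dots,n-1$, and recall that $H_n=F_0$ on $[0,\infty)$. Equality holds exactly when $a_t=2^{t-1}\delta$ for all $t$.
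\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:escalating}}

\begin{proof}
By Corollary~\ref{cor:small}, each DM reads on exactly while she is undecided. Note that $x^j>\Lambda-2\lambda_1>0$. Suppose the first $t<n$ directions are all $\beta$. Then $x^j+S_t-R_t=x^j-\Lambda<0$. Also $x^j+S_t+R_t>0$, because $|S_t|<\lambda_n\le R_t$. So $j$ continues. If the first $\alpha$ comes at time $t$, then $x^j+S_t-R_t=x^j-\Lambda+2\lambda_t>0$. So $j$ stops, with
\begin{equation}\label{eq:move}
S_t=\lambda_t-(\lambda_1+\dots+\lambda_{t-1})>0 .
\end{equation}
The argument for $i$ is the mirror image.
\end{proof}

\subsection{Belief polarization}

\subsubsection{Proof of Proposition~\ref{prop:iff}}

\begin{proof}
First fix a cost schedule. If $\PB$ occurs at some realization, then $\tau_i\ne\tau_j$. Label the DMs so that $s:=\tau_k<\tau_l=:t$. Then i) and v) hold.

Conversely, suppose i) and v) hold. Change the components after $t$ so that they all point in the direction of $S_t$. The new realization has positive probability, and on it $\tau_k=s$ and $\tau_l\ge t$. Moreover, $S_{\tau_l}$ has the sign of $S_t$ and $|S_{\tau_l}|\ge|S_t|$. If the moves in i) are outward, they remain so. Otherwise the belief of $l$ has already passed that of $k$ at time $t$, and any further reading widens the gap. In both cases $\PB$ occurs.

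By Proposition~\ref{prop:thresholds}, it remains to show that v) holds for some sequence satisfying \eqref{eq:admissible} if and only if ii)--iv) hold.

Assume v). Then $|x^l+S_s|<b_s\le|x^k+S_s|$, which gives ii). Next, $|x^l+S_{t-1}|<b_{t-1}<R_{t-1}$, which gives iii). If $s>1$, then $|x^k+S_{s-1}|<b_{s-1}<\lambda_s+b_s$ and $b_s\le\min\{|x^k+S_s|,R_s\}$, which gives iv).

Assume ii)--iv), and put $K:=\min\{|x^k+S_s|,R_s\}$. By iii) and \eqref{eq:lip}, $|x^l+S_u|<R_u$ for all $u<t$. Together with ii), this gives $|x^l+S_s|<K$, and in particular $K>0$. Define
\[
b_u:=\begin{cases}K+R_u-R_s-(n-u)\varepsilon&\text{if }u\le s,\\ R_u-(n-u)\varepsilon&\text{if }u>s.\end{cases}
\]
Then $b_n=0$ and $b_u-b_{u+1}\le\lambda_{u+1}-\varepsilon$, so \eqref{eq:admissible} holds for small $\varepsilon>0$. By \eqref{eq:lip}, $|x^l+S_u|<K+R_u-R_s$ for $u\le s$. By iv) and \eqref{eq:lip}, $|x^k+S_u|<K+R_u-R_s$ for $1\le u<s$. Hence all the strict inequalities in v) hold for small $\varepsilon$. Finally, $b_s<K\le|x^k+S_s|$.
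\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:cases}}

\begin{proof}
a) Let $\mu$ be the smallest value of $L_1$. If $\mu\ge R_1$, no $S_t$ has the sign opposite to $S_1$, so i) fails. If $\mu<R_1$, take the realization with a first $\alpha$ of strength $\mu$, followed by $\beta$'s of maximal strength. Then $S_1>0>S_n$. Let $x^i:=-S_{n-1}$ and $x^j>\max\{x^i,R_1\}$. DM $j$ stops at time $1$. DM $i$ is undecided at $n-1$, so she reads everything under a small uniform cost. They polarize outward.

b) Under i), the walk has $S_u=0$ for some $u$ with $s<u<t$, so $u\ge2$. By iii) and \eqref{eq:lip}, $|x^l|<R_u\le(n-2)\lambda$. Conversely, the stated inequality forces $n\ge3$. By mirror symmetry we may assume $x^i+x^j\ge0$. Then $|x^i|\le|x^j|$ and $|x^i+\lambda|<|x^j+\lambda|$. Any realization beginning with $\alpha\beta\beta$ satisfies i)--iv) with $k=j$, $s=1$, and $t=3$.

c) Here $W_1(q)=\max\{\theta_2-v(q),0\}$, which gives $b_1$. Necessarily $s=1$ and $t=2$. We have $S_1S_2<0$ exactly when the directions differ and $\lambda_2>\lambda_1$. The two alternatives are conditions i) and v) with $k=j$ and with $k=i$.
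\end{proof}

\subsubsection{Hardness of the general condition}\label{app:hard}

Given positive integers $a_1,\dots,a_m$, it is NP-complete to decide whether some signed sum $\sum_r\pm a_r$ is zero. This is the problem \textsc{Partition} \citep{karp}. Put $M:=1+\sum_ra_r$. Take the binary signal with strengths $(M,a_1,\dots,a_m,M+1)$, and let $x^i=-2M$ and $x^j=\Lambda$.

Under any costs $j$ stops at time $1$, with log-odds at least $\Lambda-M=R_1$. The log-odds of $i$ never reach this level, so beliefs cannot cross. The evidence can change sign only at time $n$. By Proposition~\ref{prop:iff}, polarization is therefore possible exactly when some realization has $S_1=M$, $|S_{n-1}-2M|<M+1$, and $S_{n-1}<M+1$. As $S_{n-1}$ is an integer, this means $S_1=S_{n-1}=M$, that is, a zero signed sum. Thus deciding whether a pair can polarize is NP-hard when strengths and prior log-odds are integers written in binary notation.

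\subsubsection{Proof of Proposition~\ref{prop:frontier}}

\begin{proof}
The bound and the uniqueness of the signal follow from $\PB_d\subseteq E_d$ and Lemma~\ref{lem:crossing}. Now let $\lambda_t=2^{t-1}d$. Then $\Lambda=(2^n-1)d$, so Lemma~\ref{lem:escalating} applies to the stated priors. On $E_d$ both directions appear, and \eqref{eq:move} and its mirror image give $S_{\tau_j}=d$ and $S_{\tau_i}=-d$. Hence $\PB_d=E_d$, which has probability $\Phi_n(d)$ in each state by Lemma~\ref{lem:crossing}.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:anysize}}

\begin{proof}
There are finitely many realizations, so $\PB=\PB_d$ for some $d>0$. By strict convexity, $\sinh(ru)<r\sinh u$ for $u>0$ and $0<r<1$. Taking $r=1-2^{1-n}$ and $u=2^{n-1}d$ gives $\Phi_n(d)<1-2^{1-n}$.

Now let $x^j=-x^i=x>0$. Set $\lambda_t:=2^{t-1}\varepsilon$ for $t<n$, and choose $\lambda_n$ so that $\Lambda=x+\varepsilon$. For small $\varepsilon$, Lemma~\ref{lem:escalating} applies. In either state, all directions agree with probability $\prod_t\theta_t+\prod_t(1-\theta_t)$. As $\varepsilon\to0$, this tends to $2^{1-n}\psi(x)+2^{1-n}(1-\psi(x))=2^{1-n}$.
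\end{proof}

\subsection{Prior disagreement and equally precise components}

\subsubsection{Proof of Proposition~\ref{prop:priors}}

\begin{proof}
By mirror symmetry, assume $x^j\ge|x^i|$. The case $x^i=-x^j$ follows from Corollary~\ref{cor:anysize}, so let $x^j>|x^i|$.

\emph{Upper bound when $x^i\ge0$.} Take a realization on which $i$ stops at time $\tau$ with $S_\tau<0$. Let $\tau'$ be her stopping time on its mirror image. Since $|x^i-S_\tau|\ge|x^i+S_\tau|\ge b_\tau$, we have $\tau'\le\tau$. If $\tau'<\tau$, then $|x^i-S_{\tau'}|\ge b_{\tau'}>|x^i+S_{\tau'}|$, which forces $S_{\tau'}<0$. If $\tau'=\tau$, then $S_{\tau'}<0$ as well. So on the mirror image she ends above her prior. Mirroring thus maps the event $\{S_{\tau_i}<0\}$ into its complement, and it preserves $P$. Hence this event, which contains outward polarization, has probability at most $1/2$.

\emph{Lower bounds.} The signals below are binary. For each, take a uniform cost so small that both DMs read exactly while undecided. Fix $m\ge1$. The signal opens with a block of strengths $\varepsilon,2\varepsilon,\dots,2^{m-1}\varepsilon$, and its total strength is $\Lambda=x^j+\varepsilon$. For small $\varepsilon$, the computation in the proof of Lemma~\ref{lem:escalating} shows that $j$ stops at the first $\alpha$ of this block, if there is one, with $S_{\tau_j}=\varepsilon$. In either state, the probability that there is one tends to $1-2^{-m}$ as $\varepsilon\to0$.

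If $x^i\ge0$, add a single component of strength $x^j-(2^m-2)\varepsilon$. For small $\varepsilon$ this exceeds $x^i+2^m\varepsilon$. So $i$ reads everything, and $S_n<0$ if the last direction is $\beta$. That direction has $P$-probability $1/2$. Letting $\varepsilon\to0$ shows that the supremum is at least $(1-2^{-m})/2$, for every $m$.

If $x^i<0$, write $u:=-x^i$, and fix $\eta>0$ with $2^m\eta<u$ and $u+\eta<x^j$. After the first block, add
\begin{itemize}[noitemsep]
\item a second block of $N$ equal components, of total strength $x^j-u-\eta-(2^m-2)\varepsilon$;
\item a third block with strengths $\eta,2\eta,\dots,2^{m-1}\eta$;
\item a last component of strength $u-(2^m-2)\eta$.
\end{itemize}
For small $\varepsilon$ all strengths are positive, and they sum to $x^j+\varepsilon$. At the end $t_0$ of the second block, $R_{t_0}=u+\eta$. Let $G$ be the event that the first block contains an $\alpha$, that $|S_t|<\eta$ for all $t\le t_0$, and that the third block contains a $\beta$.

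On $G$, DM $i$ is undecided through $t_0$. While the third block shows only $\alpha$'s, we have $x^i+S_t<0$ and $x^i+S_t+R_t=S_{t_0}+\eta>0$, so she continues. At its first $\beta$ we have $x^i+S_t+R_t\le S_{t_0}-\eta<0$, so she stops, with $S_t=S_{t_0}-\eta<0$. Thus $G$ implies outward polarization.

In either state, the total drift and the total variance of the second block are $O(1/N)$. By Kolmogorov's maximal inequality, if $2^m\varepsilon<\eta/2$, the probability that $|S_t|<\eta$ for all $t\le t_0$ tends to one as $N\to\infty$. Letting $N\to\infty$, then $\varepsilon\to0$, and then $\eta\to0$ shows that the supremum is at least $1-2\cdot2^{-m}$, for every $m$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:equal}}

\begin{proof}
Let $\lambda$ be the common strength, and extend $(S_t)$ to an infinite random walk. Let $\rho$ be the first time by which it has visited both $\lambda$ and $-\lambda$. Polarization requires $\rho\le n$. We use the following partial converse.
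\begin{quote}
$(\ast)$ Let $x^j=-x^i=x>0$, and suppose $x<b_t\le x+\lambda$ for all $t\le n'$. If $\rho\le n'$ and $|S_t|\le2x$ for all $t\le\rho$, then outward polarization occurs.
\end{quote}
Indeed, before the first visit to $\lambda$ we have $-2x\le S_t\le0$, so $|x+S_t|\le x<b_t$ and $j$ continues. At that visit she stops. Symmetrically, $i$ stops at the first visit to $-\lambda$.

i) In state $A$, the walk visits $\lambda$ almost surely and visits $-\lambda$ with probability $(1-\theta)/\theta$, by the gambler's ruin formula. State $B$ is symmetric. Hence $P_\omega(\rho<\infty)=(1-\theta)/\theta$, which gives the upper bound.

Fix a uniform cost $c$. The threshold then depends only on the number $m$ of unread components; call it $b^{(m)}$. It is nondecreasing in $m$, because extra components can be ignored. It is bounded in $m$, because $W_t(q)\le\min\{q,1-q\}$. Let $b^*$ be its limit. By Corollary~\ref{cor:small}, $b^{(m)}\to m\lambda$ as $c\to0$, so $b^*\to\infty$. For small $c$, set $x:=b^*-\lambda/2>0$. There is an $m_0$ such that $x<b^{(m)}\le x+\lambda$ for all $m\ge m_0$. By $(\ast)$ with $n'=n-m_0$,
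\[
\liminf_{n\to\infty}P_\omega(\PB)\ge P_\omega\Big(\rho<\infty,\ \max_{t\le\rho}|S_t|\le2x\Big).
\]
As $c\to0$, the right side tends to $P_\omega(\rho<\infty)$.

ii) Let $Q$ be the distribution under which the directions are fair coin tosses. The number of $n$-step paths that never go below zero is $\binom{n}{\lfloor n/2\rfloor}$ \citep[Chapter~III]{feller}. Hence
\[
Q(\rho>n)=2^{1-n}\binom{n}{\lfloor n/2\rfloor}\sim\sqrt{\frac{8}{\pi n}} .
\]
Under $P$, a history of length $t$ has probability $2^{-t}\cosh(S_t/2)/\cosh^t(\lambda/2)$. If $\rho=t$, then $|S_t|=\lambda$, so this is at most $2^{-t}$. By mirror symmetry, $P_\omega(\rho\le n)=P(\rho\le n)\le Q(\rho\le n)$. This proves the upper bound on $M_n$.

For large $n$, let $K:=\lceil n^{2/3}\rceil$, $x:=K\lambda$, and $b_t:=\lambda\min\{K+\frac12,\frac{n-t}{2}\}$. These thresholds satisfy \eqref{eq:admissible}, so some cost schedule produces them. Statement $(\ast)$ applies with $n'=n-2K-1$. As $\lambda\to0$, the distribution of the $n$ directions tends to $Q$ in either state. Therefore
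\[
1-M_n\le Q(\rho>n')+Q\Big(\max_{t\le n}|S_t|>2K\lambda\Big)\le Q(\rho>n')+2e^{-2K^2/n},
\]
by the maximal form of Hoeffding's inequality. Since $n'/n\to1$ and $e^{-2K^2/n}=o(n^{-1/2})$, the right side is $(1+o(1))\sqrt{8/(\pi n)}$.
\end{proof}

\end{document}
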